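\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\EE}{\mathbb{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CID}{C_{\mathrm{ID}}}
\newcommand{\UCID}{\overline{C}_{\mathrm{ID}}}

\newtheorem{lemma}{Lemma}
\newtheorem{property}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Continuity bounds and error independence for the identification capacity of channels with positive quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
No entropic formula is known for the capacity of a general quantum channel for identification of classical messages. We show that identification codes can nevertheless be converted into input ensembles whose output Holevo quantity is linear in the block length, and back. This makes entropic continuity bounds applicable to them.

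It follows that, for every finite-dimensional channel, noiseless qubits supplied at an arbitrarily small rate reduce any two error probabilities with sum less than one to exponentially small ones, at an arbitrarily small loss of identification rate.

For finite-dimensional channels with positive quantum capacity we obtain two results without assistance. The lower and the upper limit of the optimal identification rate are each independent of the error probabilities. This is the strong converse up to the equality of the two limits, which we do not prove. Both limits obey a continuity bound that depends only on the Bures distance, the input and output dimensions and a lower bound on the quantum capacity.
\end{abstract}

\section{Introduction and preliminaries}

The classical, quantum and private capacities are uniformly continuous functions of a quantum channel. Leung and Smith \cite{LS} expressed the modulus of continuity via the output dimension, and Shirokov \cite{Sh} via the input dimension. Both proofs start from a regularized entropic formula for the capacity. Uniform continuity has since been established for the two-way assisted quantum capacity \cite{TW}, and the strong converse for the classical and quantum capacities \cite{CT}.

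Much less is known about the capacity $\CID$ for \emph{identification} \cite{AD,Lo}. In this task the receiver only has to decide whether the message sent is the one he is interested in, and the number of messages grows doubly exponentially with the block length. The capacity was determined, together with the strong converse, for classical channels \cite{AD,HV}, classical-quantum channels \cite{Lo,AW} and noiseless channels \cite{W04}. For general channels there is a lower bound of Hayden and Winter \cite{HW} and there are several upper bounds valid for all error probabilities \cite{APW,YBD,S1,S2}. The closest result to ours is due to Singh \cite{S2}: the entanglement-assisted capacity is such an upper bound. It meets the Hayden--Winter bound for \emph{low-noise} channels, i.e. when the coherent information is positive at a state maximizing the mutual information. So, continuity and the strong converse hold in this class.

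All these results rest on matching upper and lower bounds. Here we treat all finite-dimensional channels $\Phi:A\rightarrow B$ with quantum capacity $Q(\Phi)>0$, without evaluating $\CID(\Phi)$. For these channels we prove the following (Theorem \ref{main}).
\begin{itemize}
\item The lower limit of the optimal identification rate equals $\CID(\Phi)$ for all positive error probabilities with $\lambda_1+\lambda_2<1$. The upper limit does not depend on $\lambda_1,\lambda_2$ either. The strong converse as defined in \cite[Definition 2]{W13} also requires the two limits to coincide, and this remains open.
\item If $\Phi$ and $\Psi$ are two such channels at Bures distance $\varepsilon$, then
$$
|\CID(\Phi)-\CID(\Psi)|\leq c\,\frac{\log d_A\,\log(d_Ad_B)}{\min\{Q(\Phi),Q(\Psi)\}}\,\bigl[\,2\varepsilon\log(2d_A)+2g(\varepsilon)\bigr]^{1/4},
$$
where $c$ is an absolute constant and $g(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$.\footnote{The simulation argument in \cite[Section VI]{LS} can be adapted to give continuity of $\CID$ at channels with $Q>0$ and invertible Choi matrix. Its constants degenerate near the boundary of the set of channels, and it does not compare different error probabilities.}
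\end{itemize}
Both statements come from an error reduction theorem valid for \emph{every} finite-dimensional channel, in which a small number of noiseless qubits is used as an additional resource (Theorem \ref{transfer}).

The class $Q>0$ contains the tensor product of an arbitrary channel with one noiseless qubit, so it is much wider than the low-noise class. For example, the product of a noiseless qubit with the $d$-dimensional erasure channel with erasure probability $p<1$ is not low-noise if $(2p-1)\log d>1$.\smallskip

The method is to replace a code by an input ensemble with two properties. The first is a concentration inequality. It records the size of the code and does not involve the channel. The second is that the output Holevo quantity for $n$ channel uses grows linearly in $n$. By the bounds in \cite{Sh} this property survives small variations of the channel. Any ensemble with both properties gives back a code with small errors.

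The main difficulty is that the states of a good code need not have the second property. For a noiseless channel they can be normalized projectors of constant relative rank, and then their Holevo quantity is bounded. We overcome this by a dichotomy. Either the Holevo quantity becomes linear when a small fraction of the inputs is transmitted without noise, or a suitable ensemble can be built from the \emph{tests} of the code instead of its states.\medskip

All Hilbert spaces below are finite-dimensional, and $d_X=\dim\HH_X$. We assume that $d_A,d_B\geq2$. We write $\log$ for the binary logarithm, $h_2$ for the binary entropy, $H(\rho)$ for the von Neumann entropy and $H(\rho\|\sigma)$ for the relative entropy. Identity factors in tensor products are omitted. For a vector $\xi$, the marginal of $|\xi\rangle\langle\xi|$ on a system $X$ is denoted by $\xi_X$. The noiseless channel on $\lfloor t\rfloor$ qubits is denoted by $\id^{t}$. The words ``for large $n$'' refer to a threshold that depends on the channels and on the fixed parameters, but not on codes or ensembles.

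Monotonicity of the relative entropy implies
\begin{equation}\label{test}
H(\sigma\|\omega)\geq(\Tr\sigma T)\log\frac{1}{\Tr\omega T}-1
\end{equation}
for any states $\sigma,\omega$ and any projector $T$.\smallskip

An \emph{identification code} of size $N$ for a channel $\Theta$ with error probabilities $\lambda_1,\lambda_2$ consists of input states $\rho_1,\dots,\rho_N$ and output operators $0\leq D_m\leq I$ such that
$$
\Tr\Theta(\rho_m)D_m\geq1-\lambda_1,\qquad \Tr\Theta(\rho_m)D_{m'}\leq\lambda_2\quad(m\neq m').
$$
We call a pair $(\lambda_1,\lambda_2)$ \emph{admissible} if $\lambda_1,\lambda_2>0$ and $\kappa\doteq1-\lambda_1-\lambda_2>0$. Put $R(\Theta,\lambda_1,\lambda_2)=\log\log\max\{N,2\}$, where $N$ is the maximal size of such a code. For a channel $\Phi:A\rightarrow B$ let
$$
\underline{C}_{\lambda_1,\lambda_2}(\Phi)=\liminf_{n\to\infty}\frac{R(\Phi^{\otimes n},\lambda_1,\lambda_2)}{n},\qquad
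\overline{C}_{\lambda_1,\lambda_2}(\Phi)=\limsup_{n\to\infty}\frac{R(\Phi^{\otimes n},\lambda_1,\lambda_2)}{n}.
$$
The \emph{identification capacity} \cite{Lo,W13} and its optimistic version are
$$
\CID(\Phi)=\inf_{0<\lambda<1/2}\underline{C}_{\lambda,\lambda}(\Phi),\qquad \UCID(\Phi)=\inf_{0<\lambda<1/2}\overline{C}_{\lambda,\lambda}(\Phi).
$$
The states of a code for $\Phi^{\otimes n}$ are $2\kappa$-separated in the trace norm. A comparison of volumes gives $N\leq(1+1/\kappa)^{d_A^{2n}}$, and hence
\begin{equation}\label{triv}
\overline{C}_{\lambda_1,\lambda_2}(\Phi)\leq2\log d_A.
\end{equation}

The \emph{quantum capacity} $Q(\Psi)\leq\log d_A$ will be used in the following form \cite{KW}: if $0<q<Q(\Psi)$, then there are channels $\mathcal{E}_j$ and $\mathcal{D}_j$ such that
\begin{equation}\label{qcode}
\lim_{j\to\infty}\|\mathcal{D}_j\circ\Psi^{\otimes j}\circ\mathcal{E}_j-\id^{qj}\|_{\diamond}=0.
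\end{equation}

An \emph{ensemble} is a Borel probability measure $\mu$ on the set of states. We regard it as the law of a random state $\rho$ with average $\bar\rho=\EE\rho$. Its \emph{output Holevo quantity} for a channel $\Theta$ is
$$
\chi_{\Theta}(\mu)=\EE H(\Theta(\rho)\|\Theta(\bar\rho))=H(\Theta(\bar\rho))-\EE H(\Theta(\rho)).
$$
For channels $\Phi:A\rightarrow B$ and $\Psi:A\rightarrow B'$ put
$$
\Delta(\Phi,\Psi)=\sup\left[I(B\!:\!X|C)_{\Phi\otimes\id_{CX}(\rho)}-I(B'\!:\!X|C)_{\Psi\otimes\id_{CX}(\rho)}\right]\geq0,
$$
where $I(\cdot\!:\!\cdot|\cdot)$ is the conditional mutual information and the supremum is over all systems $C,X$ and all states $\rho_{ACX}$ that are classical on $X$. This quantity vanishes exactly when $\Psi$ is completely less noisy than $\Phi$ (cf.\ \cite{HRF}). If $B'=B$, then Proposition 3 in \cite{Sh} gives
\begin{equation}\label{Sh-CB}
\Delta(\Phi,\Psi)\leq2\varepsilon\log(2d_A)+2g(\varepsilon),\qquad\varepsilon=\beta(\Phi,\Psi).
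\end{equation}
Here $\beta(\Phi,\Psi)$ is the \emph{Bures distance}, the infimum of $\|V_{\Phi}-V_{\Psi}\|$ over Stinespring isometries with a common environment.

For any $t\geq0$ and any input ensemble $\mu$ we have
\begin{equation}\label{tel}
\chi_{\Phi^{\otimes n}\otimes\id^t}(\mu)-\chi_{\Psi^{\otimes n}\otimes\id^t}(\mu)\leq n\Delta(\Phi,\Psi).
\end{equation}
This is the telescoping argument of \cite{LS,Sh}. For a finite ensemble with index $X$, replace $\Phi$ by $\Psi$ in one position at a time and let $C$ consist of all the other outputs. The state of $CX$ does not change in such a step, so by the chain rule the Holevo quantity drops by at most $\Delta(\Phi,\Psi)$. The general case follows from weak continuity of $\mu\mapsto\chi_{\Theta}(\mu)$.

\section{Concentrated ensembles}

Let $M>0$. We call an ensemble \emph{$M$-concentrated} if there is a state $\omega$ such that
\begin{equation}\label{conc}
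\EE e^{M\,\Tr\rho X}\leq2e^{4M\,\Tr\omega X}\quad\textrm{for all}\quad 0\leq X\leq I.
\end{equation}
By Markov's inequality such an ensemble satisfies
\begin{equation}\label{tail}
\PP\{\Tr\rho X>y\}\leq2e^{-My/2}\quad\textrm{if}\quad 0\leq X\leq I\ \textrm{ and }\ \Tr\omega X\leq y/8.
\end{equation}
The image of an $M$-concentrated ensemble under a channel is $M$-concentrated, since the dual map is positive and unital.

The first lemma shows that any large family of states carries a concentrated ensemble. The dimension enters only through its logarithm, as in the learning of quantum states \cite{Aa}. The proof is a variational argument of the kind used for Brascamp--Lieb inequalities (cf.\ \cite{BSW}).

\begin{lemma}\label{L-conc}
Let $\rho_1,\dots,\rho_N$ be states on a $d$-dimensional space, where $N,d\geq2$. There is a probability distribution $\{p_m\}$ with $\max_m p_m\leq2/\sqrt{N}$ such that the ensemble $\{p_m,\rho_m\}$ is $M$-concentrated with $M=\log N/(2\log d)$.
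\end{lemma}

\emph{Proof.} For a full rank state $\sigma$ put $Z(\sigma)=\sum_m\exp(M\,\Tr\rho_m\ln\sigma)$. Every summand is at most $1$, and $Z(I/d)=Nd^{-M}=\sqrt{N}$. Choose a full rank state $\omega$ with $Z(\omega)\geq\frac12\sup Z$ and put
$$
p_m=\exp(M\,\Tr\rho_m\ln\omega)/Z(\omega)\leq2/\sqrt{N}.
$$
Given $0\leq X\leq I$, let $z=\Tr e^{\ln\omega+X}$ and $\sigma=z^{-1}e^{\ln\omega+X}$. Then
$$
\sum_m p_me^{M\,\Tr\rho_mX}=z^MZ(\sigma)/Z(\omega)\leq2z^M.
$$
By the Golden--Thompson inequality $z\leq\Tr\omega e^X\leq1+2\,\Tr\omega X$. This gives (\ref{conc}). $\square$\medskip

The second source of concentrated ensembles is Gaussian vectors. All of them are assumed complex, centered and circularly symmetric, and the covariance of $\zeta$ is $\EE|\zeta\rangle\langle\zeta|$. The next lemma uses the determinant maximization argument of Kiefer and Wolfowitz \cite{KiW}.

\begin{lemma}\label{L-design}
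Let $v_1,\dots,v_N$ be vectors of norm at most $1$ with pairwise distances at least $\eta\in(0,1]$. Let $u>0$ satisfy $(5/\eta)^{2u}<N$. There are a probability distribution $\{\nu_m\}$ and a Gaussian vector $(z_1,\dots,z_N)$ with covariance at most $\mathrm{diag}(\nu_1,\dots,\nu_N)$ such that the vector $v=\sum_mz_mv_m$ satisfies
$$
\EE|v\rangle\langle v|\leq I/u,\qquad \EE\|v\|^2\geq\eta^2/32.
$$
\end{lemma}

\emph{Proof.} Choose $\{\nu_m\}$ maximizing $\det(I+u\Sigma)$, where $\Sigma=\sum_m\nu_m|v_m\rangle\langle v_m|$. The derivative in the direction of the $m$-th vertex of the simplex is nonpositive, so
$$
\langle v_m|(I+u\Sigma)^{-1}|v_m\rangle\leq\Tr\Sigma(I+u\Sigma)^{-1}\doteq\tau\quad\textrm{for all }m.
$$
Let $P$ be the spectral projector of $\Sigma$ corresponding to $(1/u,\infty)$. Its rank is at most $u$, and $I-P\leq2(I+u\Sigma)^{-1}$. If $\tau<\eta^2/32$, then $\|(I-P)v_m\|<\eta/4$ for all $m$. The vectors $Pv_m$ are then $\eta/2$-separated in a unit ball of real dimension at most $2u$. This implies $N\leq(1+4/\eta)^{2u}$, contrary to the assumption. So, $\tau\geq\eta^2/32$.

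Let $Y$ be the matrix with columns $\sqrt{\nu_m}\,v_m$, so that $YY^*=\Sigma$. Take a Gaussian vector $z'$ with covariance $(I+uY^*Y)^{-1}\leq I$ and put $z_m=\sqrt{\nu_m}\,z'_m$. Then $v=Yz'$ has covariance $\Sigma(I+u\Sigma)^{-1}\leq I/u$, whose trace is $\tau$. $\square$

\begin{lemma}\label{L-gauss}
Let $\zeta$ be a Gaussian vector with covariance $\Sigma\leq I/u$, and let $\tau=\Tr\Sigma>0$. Let $\GG$ be an event of probability at least $1/2$ on which $\|\zeta\|^2\geq\tau/2$. Then the law of $|\zeta\rangle\langle\zeta|/\|\zeta\|^2$ conditioned on $\GG$ is $M$-concentrated with $M=u\tau/4$.
\end{lemma}

\emph{Proof.} On $\GG$ we have $M/\|\zeta\|^2\leq u/2$. So, the left side of (\ref{conc}) is at most
$$
2\,\EE e^{\frac u2\langle\zeta|X|\zeta\rangle}=2\det\left(I-\tfrac u2\Sigma^{1/2}X\Sigma^{1/2}\right)^{-1}\leq2e^{u\,\Tr\Sigma X},
$$
since $-\ln(1-x)\leq2x$ on $[0,1/2]$. It remains to take $\omega=\Sigma/\tau$. $\square$

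\section{A blowing-up estimate for $n$ copies of a channel}

We will apply operators at the output of a channel and then turn the resulting vectors back into input states. This section estimates the cost of doing so.

Let $V:\HH_A\rightarrow\HH_{BE}$ be a Stinespring isometry of a channel $\Phi:A\rightarrow B$. Let $\Pi_i$ be the projector $VV^*$ acting on the $i$-th factor of $\HH_{BE}^{\otimes n}$. For $U\subseteq\{1,\dots,n\}$ put
$$
P_U=\prod_{i\in U}(I-\Pi_i)\prod_{i\notin U}\Pi_i.
$$
These projectors are mutually orthogonal and sum to $I$.

Let $K$ and $F$ be further systems. Denote by $\Lambda_U$ the channel that takes a state on the range of $P_U$ in $\HH_{B^nE^nKF}$, applies $V^*$ in every position $i\notin U$ and discards $E_UF$. Its output system is $A_{U^c}B_UK$. For every unit vector $\varphi$ in the range of $P_U$ we have
\begin{equation}\label{input}
\bigl(\Phi^{\otimes U^c}\otimes\id_{B_UK}\bigr)\circ\Lambda_U(|\varphi\rangle\langle\varphi|)=\varphi_{B^nK}.
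\end{equation}

We need the following consequence of the small-error search algorithm in \cite{BCWZ} and of the polynomial method \cite{BBCMW}. \emph{There is an absolute constant $c_1\geq1$ such that for any $2\leq t\leq n$ there is a real polynomial $f(x_1,\dots,x_n)$ of degree at most $c_1\sqrt{tn}$ that takes values in $[0,1]$ on $\{0,1\}^n$ and differs there from the indicator of the point $(0,\dots,0)$ by at most $2^{-t}$.}

The next proposition plays the role of the blowing-up lemma \cite{AGK}. The idea of approximating a projector by a polynomial of low degree, and hence of low operator Schmidt rank, is taken from proofs of area laws \cite{AKLV}. See also the projection estimates used for transmission capacities in \cite{CT}.

\begin{property}\label{P-blow}
Let $t\geq2$ and $s=c_1\sqrt{tn}\leq n/2$. There are a number
\begin{equation}\label{J}
1\leq J\leq2^{nh_2(s/n)}d_B^{2s}
\end{equation}
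and a unital channel $\Upsilon$ on $B^n$ with the following property. Let $L:\HH_{B^nK'}\rightarrow\HH_{B^nK}$ be an operator, $\psi\in\HH_{B^nE^nK'F}$ a unit vector and $\xi=L\psi$. Let $T$ be the spectral projector of $\,\Upsilon(LL^*)$ corresponding to $(4^{-t}J^{-3},\infty)$. Then
\begin{equation}\label{b1}
T\leq4^tJ^3\,\Upsilon(LL^*),
\end{equation}
and for every set $U$ and every projector $Z$ on $\HH_{B^nK}$
\begin{equation}\label{b2}
\|(I-T)P_U\xi\|\leq2^{-t}(1+\|\xi\|),
\end{equation}
\begin{equation}\label{b3}
\|ZP_U\xi\|\leq J\bigl[\Tr Z\,\Upsilon(\xi_{B^nK})\bigr]^{1/2}+2^{-t}\|\xi\|.
\end{equation}
\end{property}

\emph{Proof.} Tensor products of discrete Weyl operators form an orthogonal basis of unitaries on $\HH_B^{\otimes n}$. Let $\mathcal{W}$ be the set of those with at most $s$ nontrivial factors. Then $J=|\mathcal{W}|$ satisfies (\ref{J}). Put $\Upsilon(Y)=J^{-1}\sum_{W\in\mathcal{W}}WYW^*$. Inequality (\ref{b1}) holds by the definition of $T$.

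Substitute in $f$ the commuting projectors $x_i=\Pi_i$ for $i\in U$ and $x_i=I-\Pi_i$ for $i\notin U$. We obtain an operator $O$ with $\|O\|\leq1$ and $\|O-P_U\|\leq2^{-t}$. Each monomial acts on at most $s$ positions. Hence
$$
O=\sum_{W\in\mathcal{W}}W\otimes O_W,\qquad O_W=d_B^{-n}\,\mathrm{Tr}_{B^n}W^*O,
$$
where the operators $O_W$ act on $E^n$ and $\|O_W\|\leq1$.

Since $WLL^*W^*\leq J\,\Upsilon(LL^*)$, we have $\|(I-T)WL\|\leq2^{-t}/J$ for all $W\in\mathcal{W}$. So, $\|(I-T)O\xi\|\leq2^{-t}$, which gives (\ref{b2}). By the Cauchy--Schwarz inequality
$$
\|ZO\xi\|\leq\sum_{W\in\mathcal{W}}\|ZW\xi\|\leq J\bigl[\Tr Z\,\Upsilon(\xi_{B^nK})\bigr]^{1/2},
$$
which gives (\ref{b3}). $\square$

\section{Identification codes and the output Holevo quantity}

\subsection{From a code to an ensemble}

Fix an absolute constant $\delta_0\in(0,1/10]$ so small that every $\delta\in(0,\delta_0]$ satisfies $c_1\delta^{5/4}\leq1/2$ and
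\begin{equation}\label{small}
h_2(5\delta^3)+5\delta^4<\delta^{5/2},\qquad 2\delta^{5/2}+3h_2(c_1\delta^{5/4})+6c_1\delta^{5/4}\leq\delta/8.
\end{equation}
The following proposition is the main step of the paper.

\begin{property}\label{P-ens}
Let $\Phi:A\rightarrow B$ be a channel and $\ell=\log(d_Ad_B)$. Let $(\lambda_1,\lambda_2)$ be admissible, $\kappa=1-\lambda_1-\lambda_2$ and $\delta\in(0,\delta_0]$. The following holds for large $n$. If $\,\Phi^{\otimes n}$ has an identification code with error probabilities $\lambda_1,\lambda_2$ and of size $N$, where $\log\log N\geq\delta n$, then the channel $\Phi^{\otimes n}\otimes\id^{\delta\ell n}$ has an $M$-concentrated input ensemble $\mu$ with
$$
M\geq2^{-\delta n}\log N,\qquad\chi_{\Phi^{\otimes n}\otimes\id^{\delta\ell n}}(\mu)\geq\kappa\delta^4n.
$$
\end{property}

\emph{Proof.} Let $\{\rho_m,D_m\}$ be the code. Lemma \ref{L-conc} gives a distribution with $p_m\leq2/\sqrt N$ such that $\{p_m,\rho_m\}$ is concentrated with parameter $\log N/(2n\log d_A)\geq2^{-\delta n}\log N$.

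For a set $S\subseteq\{1,\dots,n\}$ of cardinality $\lceil\delta n\rceil$ put $\Phi_S=\id_{A_S}\otimes\Phi^{\otimes S^c}$. Suppose that $\chi_{\Phi_S}(\{p_m,\rho_m\})\geq\kappa\delta^4n$ for some such $S$. Then we send $A_S$ through the noiseless channel, which is large enough for this, and feed a fixed state to the unused copies of $\Phi$. This gives the required ensemble. So, we may assume that
\begin{equation}\label{case2}
\chi_{\Phi_S}(\{p_m,\rho_m\})<\kappa\delta^4n\quad\textrm{for all }S\textrm{ with }|S|=\lceil\delta n\rceil.
\end{equation}

\emph{Step 1: the tests are separated on a single vector.} Let $\psi_0\in\HH_{A^nF}$ be a purification of $\bar\rho=\sum_mp_m\rho_m$, and let $\psi=V^{\otimes n}\psi_0$. Let $S$ be uniformly distributed over the sets in (\ref{case2}). Denote by $\widetilde\Phi$ the channel that chooses $S$, applies $\Phi_S$ and also outputs $S$. By (\ref{case2}) and Markov's inequality the set
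$$
\mathcal{M}=\bigl\{m:\ H(\widetilde\Phi(\rho_m)\|\widetilde\Phi(\bar\rho))\leq2\kappa\delta^4n\bigr\}
$$
has probability at least $1/2$. Hence $|\mathcal{M}|\geq\sqrt N/4$.

Take distinct $m,m'\in\mathcal{M}$ and put $D=D_m-D_{m'}$. The operator $Y_S=(V^{\otimes S})^*DV^{\otimes S}$ acts on the output of $\Phi_S$. So, $Y=\bigoplus_SY_S$ is a Hermitian contraction on the output of $\widetilde\Phi$, and
$$
\Tr\widetilde\Phi(\rho_m)Y=\Tr\Phi^{\otimes n}(\rho_m)D\geq\kappa.
$$
The spectral projector $Z$ of $Y$ corresponding to $[\kappa/2,1]$ therefore satisfies $\Tr\widetilde\Phi(\rho_m)Z\geq\kappa/2$. By (\ref{test}) and the definition of $\mathcal{M}$ we obtain for large $n$
\begin{equation}\label{lower}
\Tr\widetilde\Phi(\bar\rho)Y^2\geq\frac{\kappa^2}{4}\Tr\widetilde\Phi(\bar\rho)Z\geq\frac{\kappa^2}{4}\,2^{-4\delta^4n-2/\kappa}\geq2\eta^2,\qquad\eta^2\doteq2^{-5\delta^4n}.
\end{equation}
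On the other hand, $V^{\otimes S^c}\psi_0$ purifies $\Phi_S(\bar\rho)$, and $Y_SV^{\otimes S^c}\psi_0=(V^{\otimes S})^*D\psi$. Hence
$$
\Tr\Phi_S(\bar\rho)Y_S^2=\Bigl\|\prod_{i\in S}\Pi_i\,D\psi\Bigr\|^2=\sum_{U\cap S=\emptyset}\|P_UD\psi\|^2.
$$
The set $S$ misses a given set $U$ with probability at most $(1-\delta)^{|U|}$. This is at most $\eta^2$ if $|U|>5\delta^3n$. Put $P=\sum_{|U|\leq5\delta^3n}P_U$. Since $\|D\psi\|\leq1$, averaging over $S$ gives
$$
\Tr\widetilde\Phi(\bar\rho)Y^2\leq\|PD\psi\|^2+\eta^2.
$$
Together with (\ref{lower}) this shows that the vectors $v_m=PD_m\psi$, $m\in\mathcal{M}$, have pairwise distances at least $\eta$. Their norms are at most $1$.\smallskip

\emph{Step 2: the new ensemble.} Put $u=n^{-1}\log N$. For large $n$ we have $(5/\eta)^{2u}\leq N^{1/4}<|\mathcal{M}|$. Let $\{\nu_m\}$ and $\{z_m\}$ be given by Lemma \ref{L-design} for the vectors $v_m$, and put $G=\sum_{m\in\mathcal{M}}z_mD_m$. The covariance of $\{z_m\}$ and its transpose are at most $\mathrm{diag}(\nu_m)$. So, both $\EE GG^*$ and $\EE G^*G$ are at most $\sum_m\nu_mD_m^2\leq I$.

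We have $\EE\|PG\psi\|^2\geq\eta^2/32$, and $P$ is a sum of at most $2^{nh_2(5\delta^3)}$ projectors $P_U$. By the first inequality in (\ref{small}), for large $n$ there is a set $U$ with $|U|\leq5\delta^3n$ such that
\begin{equation}\label{tau}
\tau\doteq\EE\|P_UG\psi\|^2\geq2^{-t},\qquad t\doteq\delta^{5/2}n.
\end{equation}
The covariance $\Sigma_0$ of $P_UG\psi$ is at most $I/u$ and has trace $\tau$.

Let $K$ consist of $\lfloor\frac12\delta n\log d_B\rfloor$ qubits, with orthonormal basis $\{|x\rangle\}$. Take independent copies $G_x$ of $G$ and put
$$
L=d_K^{-1/2}\sum_{x=1}^{d_K}G_x\otimes|x\rangle:\ \HH_{B^n}\rightarrow\HH_{B^nK},\qquad\xi=L\psi,\qquad\zeta=P_U\xi.
$$
Since the operators $G_x$ are independent and centered,
\begin{equation}\label{LL}
\EE LL^*\leq I/d_K,\qquad\EE\|\xi\|^2\leq1.
\end{equation}
The vector $\zeta$ is Gaussian with covariance $\Sigma=\Sigma_0\otimes I_K/d_K\leq I/u$. The variable $\|\zeta\|^2$ has mean $\tau$ and variance $\Tr\Sigma^2\leq\tau^2/d_K$. By the inequalities of Chebyshev and Markov the event
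$$
\GG=\{\|\zeta\|^2\geq\tau/2,\ \|\xi\|\leq2\}
$$
has probability at least $3/4-4/d_K\geq1/2$.

Let $\varphi=\zeta/\|\zeta\|$, and let $\mu$ be the law of $\Lambda_U(|\varphi\rangle\langle\varphi|)$ conditioned on $\GG$. By Lemma \ref{L-gauss} and (\ref{tau}) it is $M$-concentrated with
$$
M=u\tau/4\geq(4n)^{-1}2^{-t}\log N\geq2^{-\delta n}\log N.
$$
The system $B_UK$ fits into $\lfloor\delta\ell n\rfloor$ qubits. After feeding a fixed state to the copies of $\Phi$ indexed by $U$, we may regard $\mu$ as an input ensemble for $\Phi^{\otimes n}\otimes\id^{\delta\ell n}$. By (\ref{input}) its output Holevo quantity $\chi$ equals the Holevo quantity of the random state $\sigma=\varphi_{B^nK}$ conditioned on $\GG$.\smallskip

\emph{Step 3: the Holevo quantity.} Apply Proposition \ref{P-blow} with the above $t$, $L$, $\psi$ and with trivial $K'$. It gives a random projector $T$. On the event $\GG$, inequalities (\ref{b2}) and (\ref{tau}) imply
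$$
\Tr\sigma(I-T)\leq9\cdot4^{-t}\cdot2/\tau\leq18\cdot2^{-t}\leq1/2.
$$
By (\ref{J}) and the second inequality in (\ref{small}) we have $\log(4^tJ^3)\leq\frac18\delta n\log d_B$. Since $\Upsilon$ is unital, (\ref{b1}) and (\ref{LL}) give
$$
\EE[\,T\,|\,\GG\,]\leq2\cdot4^tJ^3d_K^{-1}I\leq2^{-\delta n/4}I.
$$
Let $\bar\sigma=\EE[\sigma|\GG]$. By (\ref{test}) and Jensen's inequality
$$
\chi=\EE[H(\sigma\|\bar\sigma)\,|\,\GG]\geq-\tfrac12\log\EE[\Tr\bar\sigma T\,|\,\GG]-1\geq\delta n/8-1\geq\kappa\delta^4n
$$
for large $n$. $\square$

\begin{remark}
The register $K$ serves the same purpose as the amortized side channel of Hayden and Winter \cite{HW}, who use random vectors in a subspace built from a product input. Here the random vectors are obtained from the tests of an arbitrary code.
\end{remark}

\subsection{From an ensemble to a code}

\begin{property}\label{P-code}
Let $\Psi:A\rightarrow B$ be a channel, $r\geq0$ and $\gamma,\alpha>0$. There is $\theta>0$ such that the following holds for large $n$. If the channel $\Theta=\Psi^{\otimes n}\otimes\id^{rn}$ has an $M$-concentrated input ensemble $\mu$ with $\chi_{\Theta}(\mu)\geq\gamma n$, then
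$$
R(\Theta,2^{-\theta n},2^{-\theta n})\geq\log M-\alpha n.
$$
\end{property}

\emph{Proof.} We may assume that $\log M\geq\alpha n$. We use the notation of Section 3 for the channel $\Psi$, with $K$ the noiseless system. By (\ref{J}) we can choose $\theta>0$ so small that for large $n$ Proposition \ref{P-blow} applies with $t=\theta n$ and
\begin{equation}\label{theta}
16^{t}J^5\leq2^{\min\{\gamma,\alpha\}n/4}.
\end{equation}

\emph{Step 1: tests that succeed with constant probability.} Write $\sigma_{\rho}=\Theta(\rho)$, $\bar\sigma=\Theta(\bar\rho)$ and $k=\lceil\log d_{B^nK}\rceil+1=O(n)$. Replace every eigenvalue of $\bar\sigma$ by the least of the numbers $1,2^{-1},\dots,2^{1-k}$ that is not smaller than it. The resulting operator $w$ satisfies $\bar\sigma\leq w$, $\,w\geq2^{-k}I$ and $\Tr w\leq3$.

Let $\Xi$ be the pinching with respect to the eigenspaces of $w$, and put $\sigma'_{\rho}=\Xi(\sigma_{\rho})$. Then $\EE\sigma'_{\rho}=\bar\sigma$. The pinching inequality \cite{Ha} gives $\sigma_{\rho}\leq k\sigma'_{\rho}$, whence $H(\sigma'_{\rho})-H(\sigma_{\rho})=H(\sigma_{\rho}\|\sigma'_{\rho})\leq\log k$. Also $H(\bar\sigma)\leq-\Tr\bar\sigma\log w+\log3$. So,
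\begin{equation}\label{pinch}
\EE\Tr\sigma'_{\rho}(\log\sigma'_{\rho}-\log w)\geq\gamma n-\log(3k).
\end{equation}
Let $L_{\rho}$ be the spectral projector of $w^{-1}\sigma'_{\rho}$ corresponding to $[2^{\gamma n/2},\infty)$. It commutes with $w$ and with $\sigma'_{\rho}$. Hence $\Tr\sigma'_{\rho}L_{\rho}=\Tr\sigma_{\rho}L_{\rho}$, and
\begin{equation}\label{Lrho}
\EE L_{\rho}\leq2^{-\gamma n/2}w^{-1}\bar\sigma\leq2^{-\gamma n/2}I,\qquad L_{\rho}\sigma_{\rho}L_{\rho}\leq k\sigma'_{\rho}.
\end{equation}
Since $w^{-1}\sigma'_{\rho}\leq2^kI$, the left side of (\ref{pinch}) is at most $\gamma n/2+k\,\EE\Tr\sigma_{\rho}L_{\rho}$. So, there is $p>0$, depending only on $\gamma$, $r$ and $d_B$, such that $\EE\Tr\sigma_{\rho}L_{\rho}\geq2p$ for large $n$. Therefore
\begin{equation}\label{p}
\PP\{\Tr\sigma_{\rho}L_{\rho}\geq p\}\geq p.
\end{equation}

\emph{Step 2: new states and tests.} Let $\psi_{\rho}\in\HH_{B^nE^nKF}$ be the image of a purification of $\rho$ under $V^{\otimes n}$. Let $T_{\rho}$ be the projector given by Proposition \ref{P-blow} for $L=L_{\rho}$. Define an operator $0\leq X_{\rho}\leq I$ on the input of $\Theta$ by
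$$
\Tr\tilde\rho X_{\rho}=\Tr T_{\rho}\,(\Upsilon\circ\Xi\circ\Theta)(\tilde\rho)\quad\textrm{for all states }\tilde\rho.
$$
Put $y=4^{-t}/(kJ^2)$ and let $\omega$ be the state in (\ref{conc}). It follows from (\ref{b1}), (\ref{Lrho}) and (\ref{theta}) that
$$
\EE\Tr\omega X_{\rho}\leq\|\EE T_{\rho}\|\leq4^tJ^32^{-\gamma n/2}\leq k2^{-\gamma n/4}y.
$$
By this and (\ref{p}), for large $n$ the set
$$
\GG=\{\rho:\ \Tr\sigma_{\rho}L_{\rho}\geq p,\ \ \Tr\omega X_{\rho}\leq y/8\}
$$
has probability at least $p/2$.

Let $\rho\in\GG$. Since $P_{\emptyset}\psi_{\rho}=\psi_{\rho}$, we have $\|P_{\emptyset}L_{\rho}\psi_{\rho}\|\geq\langle\psi_{\rho}|L_{\rho}|\psi_{\rho}\rangle\geq p$. Let $\varphi_{\rho}$ be the normalization of $P_{\emptyset}L_{\rho}\psi_{\rho}$. By (\ref{input}) its marginal on $B^nK$ is the output of $\Theta$ at the input state $\Lambda_{\emptyset}(|\varphi_{\rho}\rangle\langle\varphi_{\rho}|)$. Inequality (\ref{b2}) gives
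\begin{equation}\label{first}
\|(I-T_{\rho})\varphi_{\rho}\|\leq2^{1-t}/p.
\end{equation}
If $\tilde\rho\in\GG$ and $\Tr\tilde\rho X_{\rho}\leq y$, then (\ref{b3}) and the second inequality in (\ref{Lrho}) give
\begin{equation}\label{second}
\|T_{\rho}\varphi_{\tilde\rho}\|\leq p^{-1}\bigl(J[k\,\Tr\tilde\rho X_{\rho}]^{1/2}+2^{-t}\bigr)\leq2^{1-t}/p.
\end{equation}

\emph{Step 3: random choice.} By (\ref{theta}) we have $y\geq2^{-\alpha n/4}/k$, so $My\geq2^{\alpha n/2}$ for large $n$. Draw $N=\lfloor e^{My/8}\rfloor$ states $\rho_1,\dots,\rho_N$ independently from $\mu$ conditioned on $\GG$. By (\ref{tail}) the probability that $\Tr\rho_iX_{\rho_j}>y$ for some $i\neq j$ is at most $N^2(4/p)e^{-My/2}<1$. Fix a sample for which this does not happen.

By (\ref{first}) and (\ref{second}) the states $\Lambda_{\emptyset}(|\varphi_{\rho_i}\rangle\langle\varphi_{\rho_i}|)$ and the projectors $T_{\rho_i}$ form an identification code with both error probabilities at most $4^{1-t}/p^2\leq2^{-\theta n}$. Finally, $\log\log N\geq\log(My/8)\geq\log M-\alpha n$ for large $n$. $\square$

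\section{Error independence and continuity bounds for the identification capacity}

We first combine the above propositions for channels with arbitrary quantum capacity.

\begin{theorem}\label{transfer}
Let $\Phi:A\rightarrow B$ and $\Psi:A\rightarrow B'$ be finite-dimensional channels and $\ell=\log(d_Ad_B)$. Let $(\lambda_1,\lambda_2)$ be admissible, and let $\delta\in(0,\delta_0]$ satisfy
\begin{equation}\label{close}
\Delta(\Phi,\Psi)<(1-\lambda_1-\lambda_2)\,\delta^4.
\end{equation}
Then there is $\theta>0$ such that for large $n$
\begin{equation}\label{tr}
R(\Psi^{\otimes n}\otimes\id^{\delta\ell n},2^{-\theta n},2^{-\theta n})\geq R(\Phi^{\otimes n},\lambda_1,\lambda_2)-2\delta n.
\end{equation}
In particular, this holds for $\Psi=\Phi$ and every $\delta\in(0,\delta_0]$.
\end{theorem}

\emph{Proof.} If $R(\Phi^{\otimes n},\lambda_1,\lambda_2)<\delta n$, there is nothing to prove. Otherwise apply Proposition \ref{P-ens} to a code of maximal size. It gives an $M$-concentrated ensemble $\mu$ with $\log M\geq R(\Phi^{\otimes n},\lambda_1,\lambda_2)-\delta n$. By (\ref{tel}) and (\ref{close})
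$$
\chi_{\Psi^{\otimes n}\otimes\id^{\delta\ell n}}(\mu)\geq\gamma n,\qquad\gamma=(1-\lambda_1-\lambda_2)\delta^4-\Delta(\Phi,\Psi)>0.
$$
It remains to apply Proposition \ref{P-code} with $r=\delta\ell$ and $\alpha=\delta$. $\square$\medskip

A channel with positive quantum capacity can itself provide the noiseless qubits in (\ref{tr}). This leads to our main result.

\begin{theorem}\label{main}
\textup{A)} Let $\Phi$ be a finite-dimensional channel with $Q(\Phi)>0$. Then
$$
\underline{C}_{\lambda_1,\lambda_2}(\Phi)=\CID(\Phi)\quad\textrm{and}\quad\overline{C}_{\lambda_1,\lambda_2}(\Phi)=\UCID(\Phi)
$$
for all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. Moreover,
\begin{equation}\label{formula}
\CID(\Phi)=\sup\,\liminf_{n\to\infty}n^{-1}\log M_n,
\end{equation}
where the supremum is over all sequences of $M_n$-concentrated ensembles $\mu_n$ on $A^n$ such that $\,\liminf_n n^{-1}\chi_{\Phi^{\otimes n}}(\mu_n)>0$.\smallskip

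\textup{B)} There is an absolute constant $c$ such that
\begin{equation}\label{one-sided}
\CID(\Phi)-\CID(\Psi)\leq c\,\frac{\log d_A\,\log(d_Ad_B)}{Q(\Psi)}\,\Delta(\Phi,\Psi)^{1/4}
\end{equation}
for all finite-dimensional channels $\Phi:A\rightarrow B$ and $\Psi:A\rightarrow B'$ with $Q(\Psi)>0$. If $B'=B$ and also $Q(\Phi)>0$, then
\begin{equation}\label{CB}
|\CID(\Phi)-\CID(\Psi)|\leq c\,\frac{\log d_A\,\log(d_Ad_B)}{\min\{Q(\Phi),Q(\Psi)\}}\,\bigl[\,2\varepsilon\log(2d_A)+2g(\varepsilon)\bigr]^{1/4},
\end{equation}
where $\varepsilon=\beta(\Phi,\Psi)$. Inequalities (\ref{one-sided}) and (\ref{CB}) also hold for $\UCID$.
\end{theorem}

\emph{Proof.} Let $\Phi,\Psi,\lambda_1,\lambda_2,\delta$ be as in Theorem \ref{transfer}, and let $0<q<Q(\Psi)$ and $0<\lambda<1/2$. If $n'\geq(1+\delta\ell/q)n$, then by (\ref{qcode}) the channel $\id^{\delta\ell n}$ can be simulated by $n'-n$ copies of $\Psi$ with an error that tends to zero in the diamond norm as $n\to\infty$. So, (\ref{tr}) implies
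\begin{equation}\label{unassisted}
R(\Psi^{\otimes n'},\lambda,\lambda)\geq R(\Phi^{\otimes n},\lambda_1,\lambda_2)-2\delta n
\end{equation}
for large $n$ and all such $n'$. Take $n=\lfloor n'/(1+\delta\ell/q)\rfloor$. As $n'$ runs over all large integers, so does $n$. We divide (\ref{unassisted}) by $n$, pass to the lower limit, and then let $\lambda\to0$ and $q\to Q(\Psi)$. This gives
\begin{equation}\label{key}
\underline{C}_{\lambda_1,\lambda_2}(\Phi)\leq\Bigl(1+\frac{\delta\ell}{Q(\Psi)}\Bigr)\CID(\Psi)+2\delta.
\end{equation}
Passing to the upper limit gives the same inequality for $\overline{C}_{\lambda_1,\lambda_2}$ and $\UCID$.\smallskip

A) Put $\Psi=\Phi$ and let $\delta\to0$ in (\ref{key}). We obtain $\underline{C}_{\lambda_1,\lambda_2}(\Phi)\leq\CID(\Phi)$. The reverse inequality holds by definition. The upper limits are treated in the same way.

Proposition \ref{P-code} with $r=0$ shows that the right side of (\ref{formula}) is at most $\CID(\Phi)$. To prove the converse, note that $\CID(\Phi)>0$, since it is not less than the classical capacity \cite{Lo}. Take $0<\delta<\min\{\delta_0,\CID(\Phi)\}$ and apply Proposition \ref{P-ens} to maximal codes with $\lambda_1=\lambda_2=1/4$. With $n$ and $n'$ related as above, encode the noiseless qubits by the channel $\mathcal{E}_{n'-n}$ from (\ref{qcode}). We obtain input ensembles for $\Phi^{\otimes n'}$ with the same concentration parameters.

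After decoding, the output states differ from the original ones by $o(1)$ in the trace norm, in a space of dimension $2^{O(n)}$. By Fannes' inequality and monotonicity of the Holevo quantity, the new ensembles have output Holevo quantity at least $\frac12\delta^4n-o(n)$. So, the right side of (\ref{formula}) is at least $(\CID(\Phi)-\delta)/(1+\delta\ell/q)$. It remains to let $\delta\to0$.\smallskip

B) Put $c=2/\delta_0$ and $\Delta=\Delta(\Phi,\Psi)$. If $\Delta^{1/4}\geq\delta_0$, then (\ref{one-sided}) follows from (\ref{triv}), since $Q(\Psi)\leq\ell$. Otherwise take any $\delta\in(\Delta^{1/4},\delta_0]$ and choose $\lambda_1=\lambda_2$ so small that (\ref{close}) holds. By (\ref{key}) and (\ref{triv})
$$
\CID(\Phi)-\CID(\Psi)\leq\frac{2\delta\ell\log d_A}{Q(\Psi)}+2\delta\leq\frac{4\delta\ell\log d_A}{Q(\Psi)}.
$$
Letting $\delta\to\Delta^{1/4}$ we obtain (\ref{one-sided}), because $c\geq4$. The same argument applies to $\UCID$. Inequality (\ref{CB}) follows from (\ref{Sh-CB}) and from (\ref{one-sided}) applied in both directions. $\square$

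\begin{remark}
Inequality (\ref{one-sided}) contains a comparison principle: if $\Psi$ is completely less noisy than $\Phi$ and $Q(\Psi)>0$, then $\CID(\Psi)\geq\CID(\Phi)$. No simulation of $\Phi$ by $\Psi$ is required.
\end{remark}

\begin{remark}
Error independence also holds at equal block lengths, outside a set of density zero. Let $Q(\Phi)>0$, let $(\lambda_1,\lambda_2)$ be admissible and $0<\lambda\leq\min\{\lambda_1,\lambda_2\}$. Put $r_n=R(\Phi^{\otimes n},\lambda,\lambda)$ and $r'_n=R(\Phi^{\otimes n},\lambda_1,\lambda_2)\geq r_n$. Sum (\ref{unassisted}) over $n\leq n_1$, with $\Psi=\Phi$ and $n'=\lceil(1+\delta\ell/q)n\rceil$. The map $n\mapsto n'$ is injective and $0\leq r_n=O(n)$. Hence $\sum_{n\leq n_1}(r'_n-r_n)=O(\delta n_1^2)$ as $n_1\to\infty$, with a constant independent of $\delta$. Since $\delta$ is arbitrary, $r'_n-r_n=o(n)$ along a set of integers of density one.
\end{remark}

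\begin{remark}
The results leave several points unsettled. We do not prove that $\CID=\UCID$, and (\ref{formula}) does not give a way to compute $\CID$. The exponent $1/4$ in (\ref{CB}) is not claimed to be optimal. Unlike the bounds in \cite{Sh}, inequality (\ref{CB}) involves the output dimension, which enters through the size of the system $B_UK$ in the proof of Proposition \ref{P-ens}. If $Q(\Phi)=0$, then Theorem \ref{transfer} and inequality (\ref{one-sided}) still apply to $\Phi$, but we assert neither error independence nor continuity.
\end{remark}

\end{document}
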